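\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\providecommand{\keywords}[1]{\textbf{\textit{Keywords:}} #1}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\loc}{\mathrm{loc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{The spectral symbol of weights in the one-dimensional Laplacian case: determinant and eigenvalue bounds from one orthogonal splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous finite elements of degree $r$ for the one-dimensional Laplacian, on a uniform mesh and with constant coefficient, are described by an $r\times r$ spectral symbol. Bruni Bruno, Semplice and Serra-Capizzano computed its determinant for arbitrary distinct nodes that include the endpoints of the element. They deduced that the smallest eigenvalue is comparable to $2-2\cos\theta$, while the others are bounded and stay away from zero. We give a short, self-contained proof of both theorems in the same generality. Subtracting the linear interpolant from a polynomial splits the quadratic form of the symbol into two terms, and each theorem follows from this identity in a few lines. The constants are explicit, and the smallest eigenvalue turns out to be $\theta^2/r+O(\theta^4)$ for every such choice of nodes.
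\end{abstract}

\keywords{Finite elements, weights, block Toeplitz matrices, spectral symbol, static condensation}

\par{\bf AMS subject classifications} 65N30, 15A18, 15B05, 47B35

\section{Introduction}\label{sec:intro}

On a uniform mesh, the stiffness matrices of a constant coefficient problem have a block Toeplitz structure. Their asymptotic spectrum is then governed by a small matrix-valued function, the \emph{spectral symbol}. This function depends on the degrees of freedom, so it can be used to compare different bases of the same finite element space.

For Lagrangian elements with equispaced nodes, the symbol of the one-dimensional Laplacian was studied by Garoni, Serra-Capizzano and Sesana \cite{GSCS}. They proved that its determinant is a multiple of $2-2\cos\theta$ and that its smallest eigenvalue is comparable to this function; see also \cite{Rahla}. Bruni Bruno, Semplice and Serra-Capizzano \cite{BSS} extended the analysis to \emph{weights}, which for continuous elements on an interval are evaluations at arbitrary distinct nodes, endpoints included. Their main theoretical results are a formula for the determinant \cite[Theorem 4.4]{BSS} and bounds for all the eigenvalues \cite[Theorem 4.6]{BSS}. These underlie their study of conditioning and preconditioning. Numbering and comparisons refer throughout to the arXiv version of \cite{BSS}.

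The proof in \cite{BSS} inverts a Vandermonde matrix by the Sherman--Morrison--Woodbury formula and transforms the local stiffness matrix block by block. It then appeals to an identity between minors \cite[Lemma 9]{GSCS} and to the row and column expansions in the proof of \cite[Theorem 8]{GSCS}. The determinant is used in turn to show that the interior block of the symbol is nonsingular and to estimate the smallest eigenvalue.

Our aim is to replace this chain by one application of Pythagoras' theorem: \emph{the derivative of a polynomial vanishing at both endpoints has zero mean, so it is orthogonal to the derivative of a linear function}. No matrix is inverted, the determinant of the symbol is not expanded, and the eigenvalue bounds no longer depend on the determinant formula. We use no result of \cite{BSS,GSCS,Rahla}, and the equispaced case is proved along with all the others.

The ingredients are classical. The orthogonality just mentioned is the basis of the hierarchical shape functions of the $p$-version of the finite element method \cite{SB}, and such partial orthogonalization is known to be equivalent to static condensation \cite{VS}. Writing the symbol as a compression of the local matrix, as in \eqref{eq:energy} below, is standard in local Fourier analysis \cite{TBH}. Our contribution is to combine the two into a proof of the theorems of \cite{BSS}; we have not met this proof in the literature.

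Section \ref{sec:fem} fixes the bases and defines the symbol. Section \ref{sec:spectral} contains the splitting and the proofs of the two theorems, and Section \ref{sec:end} draws the conclusions.

\section{Weights-based FEM}\label{sec:fem}

Throughout, $r\ge2$ and $\xi_1,\ldots,\xi_{r+1}$ are pairwise distinct points of $[0,1]$ with $\xi_1=0$ and $\xi_{r+1}=1$. No symmetry is assumed. (For $r=1$ the symbol is the scalar $2-2\cos\theta$ and there is nothing to prove.) We write $\langle p,q\rangle\doteq\int_0^1\overline{p}\,q\de x$. The norm of vectors is the Euclidean one, and eigenvalues of Hermitian matrices are ordered nondecreasingly.

\subsection{Bases in duality}

Let $\{\varphi_i\}_{i=1}^{r+1}$ be the basis of the polynomials of degree at most $r$ defined by $\varphi_j(\xi_i)=\delta_{i,j}$. Let $\{\ell_i\}_{i=1}^{r+1}$ be the analogous basis for the equispaced nodes $(i-1)/r$. The change of basis is the invertible Vandermonde matrix
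\[
V\doteq[\ell_j(\xi_i)]_{i,j=1}^{r+1},\qquad \ell_j=\sum_{i=1}^{r+1}V_{i,j}\,\varphi_i .
\]
The local stiffness matrix, its interior block and the determinant of the equispaced interior block are
\[
A^{\loc}\doteq[\langle\varphi_i',\varphi_j'\rangle]_{i,j=1}^{r+1},\qquad
S_\xi\doteq[\langle\varphi_i',\varphi_j'\rangle]_{i,j=2}^{r},\qquad
d_r\doteq\det[\langle\ell_i',\ell_j'\rangle]_{i,j=2}^{r}.
\]

\subsection{Stiffness matrix and symbol}

Assembly identifies the last node of each element with the first node of the next one, and produces two $r\times r$ blocks. The block $\alpha_\xi$ is $[A^{\loc}_{i,j}]_{i,j=1}^r$ with $A^{\loc}_{r+1,r+1}$ added to the entry $(1,1)$. The block $\beta_\xi$ has first row $(A^{\loc}_{r+1,1},\ldots,A^{\loc}_{r+1,r})$ and is zero elsewhere. As in \cite{BSS}, the symbol is the Hermitian matrix
\[
f_r^\xi(\theta)\doteq\alpha_\xi+\beta_\xi e^{\ii\theta}+\beta_\xi^Te^{-\ii\theta},\qquad\theta\in[-\pi,\pi].
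\]

Given $v\in\C^r$, put $\widetilde v\doteq(v_1,\ldots,v_r,e^{-\ii\theta}v_1)^T$, and let $p_v\doteq\sum_{i=1}^{r+1}\widetilde v_i\varphi_i$ be the polynomial with nodal values $\widetilde v$. Separating the last row and column of $A^{\loc}$ gives $\widetilde v^{\,*}A^{\loc}\widetilde v=v^*\alpha_\xi v+2\operatorname{Re}(e^{\ii\theta}v^*\beta_\xi v)$. In other words,
\begin{equation}\label{eq:energy}
v^*f_r^\xi(\theta)\,v=\widetilde v^{\,*}A^{\loc}\,\widetilde v=\int_0^1|p_v'|^2\de x .
\end{equation}

\section{Spectral symbol and spectral theory}\label{sec:spectral}

Fix $\theta\in[-\pi,\pi]$ and set
\[
s\doteq|e^{-\ii\theta}-1|^2=2-2\cos\theta,\qquad
g(x)\doteq(1-x)+e^{-\ii\theta}x,\qquad
w\doteq(g(\xi_1),\ldots,g(\xi_r))^T .
\]
Since $w_1=1$, every $v\in\C^r$ can be written uniquely as
\begin{equation}\label{eq:coordinates}
v=t\,w+\begin{bmatrix}0\\ y\end{bmatrix},\qquad t=v_1,\quad y=(y_2,\ldots,y_r)^T\in\C^{r-1}.
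\end{equation}

\begin{lemma}\label{lem:split}
The matrix $S_\xi$ is positive definite and, in the coordinates \eqref{eq:coordinates},
\begin{equation}\label{eq:split}
v^*f_r^\xi(\theta)\,v=s\,|t|^2+y^*S_\xi\,y .
\end{equation}
\end{lemma}

\begin{proof}
Let $q\doteq\sum_{i=2}^ry_i\varphi_i$. Then $q(0)=q(1)=0$ and $\int_0^1|q'|^2\de x=y^*S_\xi y$. This integral vanishes only if $q$ is constant, hence zero, so $S_\xi$ is positive definite.

The polynomials $p_v$ and $tg+q$ agree at the $r+1$ nodes, so they coincide. As $g'=e^{-\ii\theta}-1$ is constant and $\int_0^1q'\de x=0$, we have $\langle g',q'\rangle=0$. Thus $\int_0^1|p_v'|^2\de x=s|t|^2+\int_0^1|q'|^2\de x$, and \eqref{eq:energy} gives the claim.
\end{proof}

\subsection{Determinant of the symbol}

The following is \cite[Theorem 4.4]{BSS}. For equispaced nodes $V$ is the identity, and one obtains the formula of \cite[Theorem 8]{GSCS}.

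\begin{theorem}\label{thm:det}
For all distinct nodes with $\xi_1=0$ and $\xi_{r+1}=1$, and for every $\theta$,
\[
\det f_r^\xi(\theta)=(2-2\cos\theta)\det S_\xi=\left(\det(V^{-1})\right)^2d_r\,(2-2\cos\theta).
\]
\end{theorem}

\begin{proof}
The change of variables \eqref{eq:coordinates} has the matrix $L=[\,w\,|\,e_2\,|\cdots|\,e_r\,]$, which is triangular with unit diagonal. By \eqref{eq:split}, $L^*f_r^\xi(\theta)L=\operatorname{diag}(s,S_\xi)$, and the first equality follows.

Let $V'\doteq[V_{i,j}]_{i,j=2}^r$. The first and last rows of $V$ are those of the identity. Hence $\det V=\det V'$, and $\ell_j=\sum_{i=2}^rV_{i,j}\varphi_i$ for $2\le j\le r$. Therefore $[\langle\ell_i',\ell_j'\rangle]_{i,j=2}^r=(V')^TS_\xi V'$, so that $d_r=(\det V)^2\det S_\xi$.
\end{proof}

\begin{remark}
Any basis of the polynomials of degree at most $r$ vanishing at $0$ and $1$ can replace $\ell_2,\ldots,\ell_r$ in the computation of $\det S_\xi$. For $r=3$ and nodes $\{0,\xi,1-\xi,1\}$, take $x(1-x)$ and $x(1-x)(1-2x)$. Their derivatives have Gram matrix $\operatorname{diag}(1/3,1/5)$, and the matrix of their values at the interior nodes has determinant $2\xi^2(1-\xi)^2(2\xi-1)$. Hence
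\[
\det f_3^\xi(\theta)=\frac{2-2\cos\theta}{60\,\xi^4(1-\xi)^4(2\xi-1)^2},
\]
in agreement with the direct computation in \cite[Section 5.1]{BSS}.
\end{remark}

\subsection{Extremal eigenvalues}

The following is \cite[Theorem 4.6]{BSS}, with the same $m$ and with the other constants made explicit. In that statement the comparison function is printed as $\sum_{j=1}^r(2-2\cos\theta_j)$. Since the symbol has a single variable, we read $\theta_j=\theta$, so that the sum is $r(2-2\cos\theta)$ and the factor $r$ is absorbed in the constants.

\begin{theorem}\label{thm:eig}
Let the nodes be distinct points of $[0,1]$ with $\xi_1=0$ and $\xi_{r+1}=1$. Put $m\doteq\lambda_1(S_\xi)>0$ and $M\doteq2\lambda_{r+1}(A^{\loc})$. For every $\theta$:
\begin{enumerate}
\item $\displaystyle\frac{2-2\cos\theta}{r+4/m}\le\lambda_1(f_r^\xi(\theta))\le2-2\cos\theta$;
\item $m\le\lambda_j(f_r^\xi(\theta))\le M$ for $j=2,\ldots,r$.
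\end{enumerate}
\end{theorem}

\begin{proof}
Write $f=f_r^\xi(\theta)$. Each $w_i$ is a convex combination of $1$ and $e^{-\ii\theta}$, and $w_1=1$, so $1\le\|w\|^2\le r$. By \eqref{eq:coordinates}, the Cauchy--Schwarz inequality and \eqref{eq:split}, every $v$ satisfies
\[
s\|v\|^2\le\left(\sqrt{rs}\,|t|+\sqrt{s}\,\|y\|\right)^2
\le\left(r+\frac sm\right)\left(s|t|^2+m\|y\|^2\right)
\le\left(r+\frac sm\right)v^*fv .
\]
On the other hand, \eqref{eq:split} gives $w^*fw=s$. Hence
\begin{equation}\label{eq:sharp}
\frac{s}{r+s/m}\le\lambda_1(f)\le\frac{s}{\|w\|^2},
\end{equation}
and the first item follows from $s\le4$ and $\|w\|\ge1$.

On the hyperplane $t=0$, \eqref{eq:split} gives $v^*fv\ge m\|v\|^2$. The plane spanned by orthogonal eigenvectors for $\lambda_1(f)$ and $\lambda_2(f)$ contains a nonzero vector of this hyperplane, so $\lambda_2(f)\ge m$ (this is the interlacing step, also used in \cite{BSS}). Finally, $\|\widetilde v\|^2\le2\|v\|^2$ and \eqref{eq:energy} give $\lambda_r(f)\le M$.
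\end{proof}

\begin{remark}\label{rem:sharp}
Since $|w_i|^2=1-s\,\xi_i(1-\xi_i)$, both bounds in \eqref{eq:sharp} are $s/r+O(s^2)$. Thus, for fixed degree and nodes,
\[
\lambda_1(f_r^\xi(\theta))=\frac{\theta^2}{r}+O(\theta^4)\qquad\text{as }\theta\to0 .
\]
In \cite[Section 5.1]{BSS} this expansion is computed for $r=3$ and symmetric nodes. Moreover, at $\theta=0$ we have $s=0$ and $w=(1,\ldots,1)^T$, so \eqref{eq:split} shows that this vector spans the kernel of $f_r^\xi(0)$. This recovers \cite[Proposition 4.9]{BSS}.
\end{remark}

\section{Conclusions}\label{sec:end}

A triangular change of variables turns the symbol into $\operatorname{diag}(2-2\cos\theta,S_\xi)$, that is, the symbol of linear elements together with a constant positive definite block. The determinant formula and the eigenvalue bounds of \cite{BSS} are both read off from this form. It also shows that the leading term of the smallest eigenvalue at $\theta=0$ does not depend on the nodes, whatever the degree.

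The argument is specific to dimension one, where a linear function is determined by its boundary values on an element and those values can be prescribed freely. We make no claim about the multidimensional problems left open in \cite{BSS}.

\begin{thebibliography}{9}

\bibitem{BSS}
L.~Bruni Bruno, M.~Semplice, S.~Serra-Capizzano,
\emph{The numerical linear algebra of weights: from the spectral analysis to conditioning and preconditioning in the Laplacian case},
arXiv:2311.01467 (2023). Journal version, with a modified title: BIT Numer. Math. 65 (2025), article 46.

\bibitem{GSCS}
C.~Garoni, S.~Serra-Capizzano, D.~Sesana,
\emph{Spectral analysis and spectral symbol of $d$-variate $\mathbb{Q}_p$ Lagrangian FEM stiffness matrices},
SIAM J. Matrix Anal. Appl. 36 (2015), 1100--1128.

\bibitem{Rahla}
R.~I.~Rahla, S.~Serra-Capizzano, C.~Tablino-Possio,
\emph{Spectral analysis of $\mathbb{P}_k$ finite element matrices in the case of Friedrichs--Keller triangulations via generalized locally Toeplitz technology},
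Numer. Linear Algebra Appl. 27 (2020), e2302.

\bibitem{SB}
B.~Szab\'o, I.~Babu\v{s}ka,
\emph{Finite Element Analysis},
Wiley, New York, 1991.

\bibitem{TBH}
J.~L.~Thompson, J.~Brown, Y.~He,
\emph{Local Fourier analysis of $p$-multigrid for high-order finite element operators},
arXiv:2108.01751 (2021).

\bibitem{VS}
T.~Vejchodsk\'y, P.~\v{S}ol\'{\i}n,
\emph{Static condensation, partial orthogonalization of basis functions, and ILU preconditioning in the $hp$-FEM},
J. Comput. Appl. Math. 218 (2008), 192--200.

\end{thebibliography}

\end{document}
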